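# How Little Can Reliability Drift Under a Learned Confidence Score? Sharp Exponents for Norm-Bounded Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate shift can alter a classifier's reliability without altering the distribution of its confidence. We ask how far this exposure can be reduced by learning the confidence score. We assume that the probability of being correct is affine in a feature vector from the unit ball of a separable Banach space, with a parameter in the dual unit ball, and that the learner knows the source input distribution. Suppose $n$ labels suffice to estimate this probability with mean absolute error $\varepsilon$. Shifts of bounded $\chi^2$ divergence can then force calibration error of order $\varepsilon^{1/2}$.

If the feature space has cotype $q$, we show that a score with at most $2/\varepsilon$ values does better against shifts that preserve its distribution. Up to logarithmic factors, its expected worst-case calibration error is $O(\varepsilon^{q/(2q-2)})$ for a fixed budget in each confidence level, and $O(\varepsilon^{q/(2q-1)})$ for a fixed overall budget. In every infinite-dimensional space these exponents, taken at the cotype index, are the best that hold uniformly over input distributions and sample sizes for scores with polynomially many values. For kernel models the level-wise error is within an absolute constant of the minimax estimation error, for every input distribution. For $\ell_1$-bounded models no prescribed finite number of confidence values improves on $\varepsilon^{1/2}$. The main tool is a statistical counterpart of the Maurey–Nikishin factorisation theorem, which turns a bound on average error into pointwise error bars of nearly the same average width.

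## 1 Introduction

Watching the histogram of a classifier's confidence is a cheap way to monitor it, because no labels are needed. Liang et al. (2026) computed what this monitor can miss for a given score. Let $\eta(X)$ be the probability that the prediction at $X$ is correct. A reweighting with $\chi^2$ budget $\rho$ inside a confidence level can move reliability by up to $\sqrt{\rho G}$, where $G$ is the variance of $\eta$ in that level, and this value is exact for small budgets. They call the worst movement the *fragility profile*. Their confidence bound for it is a lower bound, and their upper bound involves variance that they cannot identify.

This leaves open whether fragility is a defect of particular scores or a cost of learning from finite data. The score $S=\eta$ has none, but $\eta$ must be estimated. An estimate with average error $\varepsilon$ may be entirely wrong on a set of mass $\varepsilon$, and a shift with unit budget can raise that mass to $\sqrt\varepsilon$. If the learner could put the suspect inputs into confidence levels of their own, a fixed histogram would fix their mass. The value of the monitor therefore depends on whether estimation error can be *located*.

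For norm-bounded linear models with a known input distribution, we show that one parameter of the feature space settles this: its cotype index $q\in[2,\infty]$. The table gives the optimal exponent $\gamma$ in a guarantee of order $\varepsilon^\gamma$, in the worst-case sense of Corollary 1.

| Shifts of bounded $\chi^2$ divergence | index $q$ | kernels ($q=2$) | $\ell_1$-bounded weights ($q=\infty$) |
|---|---|---|---|
| confidence distribution unconstrained | $1/2$ | $1/2$ | $1/2$ |
| confidence distribution fixed, overall budget | $q/(2q-1)$ | $2/3$ | $1/2$ |
| confidence distribution fixed, budget per level | $q/(2q-2)$ | $1$ | $1/2$ |

**Contributions.**

- A learned score with at most $2/\varepsilon$ levels that controls all budgets at once under finite cotype, and lower bounds with matching exponents against all learners with polynomially many levels (Theorems 1 and 2, Corollary 1).
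- A localisation theorem. Under cotype $q$, any attainable minimax $L^1$ error $\varepsilon$ comes with error bars of average width $O(\varepsilon\log^2(n/\varepsilon))$ that control a moment of order $q/(q-1)$ (Theorem 3).
- For Hilbert feature spaces, an explicit construction without logarithmic loss (Theorem 4). At a unit budget per level, the resulting score is optimal up to an absolute constant for every input distribution.

## 2 Setup

The classifier is fixed, and $C\in\{0,1\}$ indicates whether its prediction is correct. We identify an input with its feature vector $X$, which lies in the unit ball of a separable real Banach space $V\neq\{0\}$ and has law $P$. The model is

$$\eta_\theta(x)=\Pr(C=1\mid X=x)=\tfrac12\big(1+\langle\theta,x\rangle\big),\qquad \theta\in\Theta=\{\theta\in V^*:\|\theta\|\le1\}. \tag{1}$$

It includes nonparametric classes, such as the unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one.

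A learner knows $P$ and $V$, receives $n\ge1$ independent pairs $(X_j,C_j)$, and may randomise. We write $\mathbb E_\theta$ for expectation over its sample, $\mathbb E_P$ for expectation over a fresh input, and $\|\cdot\|_1$ for the norm of $L^1(P)$. The benchmark is the minimax estimation error

$$R_n(P)=\inf_{\hat\eta}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\hat\eta-\eta_\theta\|_1\ \le\ \tfrac12 .$$

Randomisation does not lower it, because the loss is convex. Throughout, $0<\varepsilon\le\frac12$ and $L=\lceil\log_2(n/\varepsilon)\rceil$.

**Scores and shifts.** A *$J$-level learner* outputs a score $S$, a measurable function of $X$ with at most $J$ values in $[0,1]$. Some limit of this kind is necessary, since the only shift that preserves an injective score is $Q=P$. A shift is a law $Q$ on inputs with density $r=dQ/dP$; it leaves $\eta$ unchanged. We compare three nested families:

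$$\begin{aligned}
\text{lev:}&\quad \mathbb E_P[r\mid S]=1,\quad \mathbb E_P[(r-1)^2\mid S]\le\rho;\\
\text{pool:}&\quad \mathbb E_P[r\mid S]=1,\quad \mathbb E_P(r-1)^2\le\rho;\\
\text{free:}&\quad \mathbb E_P(r-1)^2\le\rho .
\end{aligned}$$

The first is the family of Liang et al. (2026). The second also preserves the law of $S$, but lets the shift distribute its budget among levels.

**Calibration error and drift.** Put $\mu_Q(s)=\mathbb E_Q[\eta\mid S=s]$. Taking suprema over the family $\bullet$, define

$$\mathcal E^\bullet_\rho=\sup_Q\sum_sQ(S=s)\,|\mu_Q(s)-s|,\qquad \mathcal D^\bullet_\rho=\sup_Q\sum_sP(S=s)\,|\mu_Q(s)-\mu_P(s)| .$$

We use $\mathcal D$ only for the two score-preserving families. In the notation of Liang et al., $\mathcal D^{\rm lev}_\rho=\mathbb E_P\max\{\mathcal F_S^+(\rho),\mathcal F_S^-(\rho)\}$ is the averaged fragility profile. Both families contain $P$, so

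$$\mathcal D^\bullet_\rho\le2\,\mathcal E^\bullet_\rho. \tag{2}$$

Our main upper bounds are for $\mathcal E$ and our main lower bounds are for $\mathcal D$, so each applies to both.

**Cotype.** Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The space $V$ has *cotype* $q\in[2,\infty)$ with constant $K$ if every finite family in $V$ satisfies

$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le K\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|. \tag{3}$$

Necessarily $K\ge1$. The *cotype index* is the infimum of such $q$, and is $\infty$ if there is none. We always write $p=q/(q-1)$, with $p=1$ for $q=\infty$.

Hilbert spaces and $\ell_1$ have cotype 2. For $2\le q<\infty$, the spaces $\ell_q$ and $\ell_q(\ell_1)$ have cotype $q$ and index $q$. The space $c_0$, whose dual ball is the set of $\ell_1$-bounded weights, has index $\infty$. See Ledoux and Talagrand (1991, Chapter 9).

## 3 The least attainable fragility

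### 3.1 A floor and a ceiling

Elementary arguments place the answer between $R_n$ and $\sqrt{R_n}$.

**Proposition 1 (Baselines).**

1. For every $P$ and $\rho\ge\frac14$, every learner with finitely many levels has $\sup_\theta\mathbb E_\theta\,\mathcal E^{\rm lev}_\rho\ge R_n(P)/2$.
2. If $R_n(P)\le\varepsilon$, some learner with at most $2/\varepsilon$ levels has $\sup_\theta\mathbb E_\theta\,\mathcal E^{\rm free}_\rho\le\sqrt{3(1+\rho)\varepsilon}$ for all $\rho$.
3. If $n\le1/(2\varepsilon)$ and $\rho\le1/\varepsilon$, there is a $P$ with $R_n(P)\le\varepsilon$ on which every learner has $\sup_\theta\mathbb E_\theta\,\mathcal E^{\rm free}_\rho\ge\sqrt{\rho\varepsilon}/4$.

Proof in Appendix A.

Without the monitor, the exponent is thus $1/2$ in every feature space.

### 3.2 Cotype determines the exponent

**Theorem 1 (A score of small fragility).** Assume (1), let $V$ have cotype $q<\infty$ with constant $K$, and let $R_n(P)\le\varepsilon$. Put $\bar\varepsilon=1300\,KL^2\varepsilon$, or $\bar\varepsilon=600\,\varepsilon$ if $V$ is a Hilbert space. There is a learner with at most $2/\varepsilon$ levels such that, for all $\theta\in\Theta$ and all $\rho\ge0$,

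$$\mathbb E_\theta\,\mathcal E^{\rm lev}_\rho\le\big((1+\rho)\,\bar\varepsilon^{\,p}\big)^{1/2},\qquad \mathbb E_\theta\,\mathcal E^{\rm pool}_\rho\le2\big((1+\rho)\,\bar\varepsilon^{\,p}\big)^{1/(p+1)}.$$

Proof in Appendix D.

The supremum over shifts is inside the expectation. The shift may therefore depend on the true propensity and on the learned score, and it need not be smooth or belong to any function class. The learner uses the same $n$ labels as the benchmark, one per input.

For cotype 2, the first bound matches Proposition 1(1) up to logarithms for every $P$ and $n$ at any fixed $\rho\ge\frac14$. In a Hilbert space, whenever $R_n(P)>0$ and $J\ge2/R_n(P)$,

$$\tfrac12R_n(P)\ \le\ \inf_{J\text{-level learners}}\ \sup_\theta\ \mathbb E_\theta\,\mathcal E_1^{\rm lev}\ \le\ 850\,R_n(P).$$

The next result shows that the remaining powers in Theorem 1 are also necessary.

**Theorem 2 (Unavoidable drift).** Assume (1), with $V$ infinite-dimensional of cotype index $q\in[2,\infty]$. Let $\varepsilon\le\frac19$, $1\le\rho\le\varepsilon^{-p}$ and $J\ge2$. Suppose that $n\le1/(2\varepsilon)$, or that $q=\infty$, or that $V=\ell_q(\ell_1)$. For each inequality below there is a finitely supported $P$ with $R_n(P)\le\varepsilon$ on which every $J$-level learner satisfies it:

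$$\sup_\theta\mathbb E_\theta\,\mathcal D^{\rm lev}_\rho\ge\frac{c\,(\rho\varepsilon^p)^{1/2}}{(\ln J)^{1/q}},\qquad \sup_\theta\mathbb E_\theta\,\mathcal D^{\rm pool}_\rho\ge\frac{c\,(\rho\varepsilon^p)^{1/(p+1)}}{(\ln J)^{1/q}}.$$

Here $c>0$ is absolute. Proof in Appendix E.

The space $\ell_q(\ell_1)$ shows that, in this range of budgets, Theorem 1 is tight up to logarithms at every sample size. For $q=\infty$ the bounds do not depend on $J$, although the hard distribution does. The same construction covers bias-free two-layer ReLU networks of path norm at most one, in sufficiently high dimension (Appendix E).

Call $\gamma$ *attainable* for the family $\bullet$ if there is a constant $A$ with the following property. For all $P,n,\varepsilon$ with $R_n(P)\le\varepsilon$, some learner with at most $(n/\varepsilon)^A$ levels has $\sup_\theta\mathbb E_\theta\,\mathcal E^\bullet_1\le AL^A\varepsilon^\gamma$. Let $\gamma^\bullet$ be the supremum of the attainable exponents.

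**Corollary 1 (Exact exponents).** In model (1), for infinite-dimensional $V$ of cotype index $q$,

$$\gamma^{\rm lev}=\frac{q}{2q-2},\qquad\gamma^{\rm pool}=\frac{q}{2q-1},\qquad\gamma^{\rm free}=\frac12,$$

where all three equal $1/2$ for $q=\infty$. Under either budget, fixing the confidence distribution improves the exponent if and only if $V$ has finite cotype.

## 4 Locating the error, and a score that records it

An *estimate with widths* is a pair of functions $\hat\eta(x)\in[0,1]$ and $w(x)\in[\varepsilon,1]$ computed from the sample. Its loss is

$$\mathcal L_\theta(\hat\eta,w)=\int\Big(w+\frac{|\hat\eta-\eta_\theta|^p}{w^{p-1}}\Big)\,dP .$$

A small loss means that the widths are small on average and that the error seldom exceeds them by much. The loss is at least $\|\hat\eta-\eta_\theta\|_1$, so its minimax value is at least $R_n(P)$. Under cotype $q$ it is barely larger.

**Theorem 3 (Error localisation).** Assume (1), let $V$ have cotype $q<\infty$ with constant $K$, and let $R_n(P)\le\varepsilon$. There is an estimate with widths such that

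$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal L_\theta(\hat\eta,w)\le650\,KL^2\varepsilon .$$

The widths do not depend on the labels. Proof in Appendix B.

The proof runs as follows. If errors could not be located, some prior would leave rare, large errors spread across the input space. A signed sum of many independent draws from that prior would then be hard to estimate at a typical input. Cotype places a suitable multiple of the sum very close to the model, and labels for the sum can be simulated from labels for its terms. The sum must therefore be estimable to accuracy $O(\varepsilon)$, which limits how widely the errors can be spread.

In Euclidean space the construction is explicit. Let $\Gamma=\mathbb E_PXX^\top$. For $\Sigma\succeq0$ put

$$A_\Sigma=\Sigma^{1/2}\big(I+n\Sigma^{1/2}\Gamma\Sigma^{1/2}\big)^{-1}\Sigma^{1/2},\qquad \Phi(\Sigma)=\int\sqrt{\varepsilon^2+x^\top A_\Sigma x}\;dP(x).$$

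**Theorem 4 (Hilbert features).** Assume (1) with $V=\mathbb R^d$ Euclidean, take $p=2$, and let $R_n(P)\le\varepsilon$. Let $\Sigma$ maximise $\Phi$ subject to $\operatorname{tr}\Sigma\le1$. Define

$$\hat\eta(x)=\tfrac12+\sum_{j=1}^n\big(C_j-\tfrac12\big)X_j^\top A_\Sigma x,\qquad w(x)=\sqrt{\varepsilon^2+x^\top A_\Sigma x},$$

both clipped to $[0,1]$. Then $\sup_\theta\mathbb E_\theta\,\mathcal L_\theta(\hat\eta,w)\le300\,\varepsilon$. The same bound holds in any separable Hilbert space after projection onto a suitable finite-dimensional subspace. Proof in Appendix C.

It remains to put an estimate and a width into one number. Let $h(x)$ be the integer power of two in $[w(x),2w(x))$. Divide $[0,1]$ into intervals of length $h(x)$, and let $S(x)$ be the midpoint of the interval containing $\hat\eta(x)$. Then $S$ is an odd multiple of $h/2$, so its denominator reveals $h$. Inputs with very different widths never share a level.

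**Proposition 2 (Reporting significant digits).** This score has at most $2/\varepsilon$ values. With $N(s)=\big(\mathbb E_P[\,|\eta_\theta-s|^p\mid S=s]\big)^{1/p}$, it satisfies $\mathbb E_PN(S)\le2\,\mathcal L_\theta(\hat\eta,w)$. Proof in Appendix D.

The guarantee tolerates an imperfect monitor. Suppose the level masses of an admissible $Q$ are changed by $\tau$ in total variation, while its conditional laws given $S$ are kept. Its calibration error then rises by at most $\tau$, because $|\mu_Q(s)-s|\in[0,1]$.

## 5 Related work

**Fragility and grouping loss.** The closest work is Liang et al. (2026), from which we take the level-wise family and the link between drift and within-level variance. That variance is the grouping loss studied by Perez-Lebel et al. (2023). Both papers evaluate a given score, whereas we optimise over learned scores. Multicalibration protects against shifts described by a prescribed function class (Hébert-Johnson et al., 2018; Kim et al., 2022). We restrict the propensity and allow arbitrary density ratios within the budget.

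**Learning under covariate shift.** The square-root ceiling is the usual Cauchy–Schwarz change of measure, as in Cortes et al. (2010). Minimax rates for regression under covariate shift are given by Ma et al. (2023) and Zamolodtchikov (2026), among others. There the admissible shifts do not depend on the learner's output. Marking the inputs on which a predictor may fail is central to selective and confidence-rated prediction (El-Yaniv and Wiener, 2010; Zhang and Chaudhuri, 2014).

**Factorisation and the geometry of estimation.** Theorem 3 is modelled on the theorems of Nikishin (1970) and Maurey (1974), which improve the integrability of an operator by a change of density. They concern linear or sublinear operators, and the error of a general estimator, as a function of $\theta$, is neither.

Linear estimators are known to be nearly minimax over quadratically convex sets and spectratopes (Donoho et al., 1990; Juditsky and Nemirovski, 2018). The Gaussian-prior comparison in Theorem 4 belongs to that tradition, and we claim no novelty for the near-optimality of a linear estimate. Type and cotype also appear in recent work on efficient estimation (Neykov, 2025) and interpolation (Kur and Bizeul, 2026). We know of no earlier version of Theorem 3 or of the exponents in Corollary 1.

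## 6 Limitations and conclusion

The upper bounds need the affine model (1) to be correct and the source input law to be known. They hold in expectation over the training sample, and do not cover nonlinear links or changes in the labelling mechanism. Outside Hilbert space the learner comes from a minimax argument, with no bound on running time. We do not know whether the factor $L^2$ is needed.

The exponents of Corollary 1 are worst cases over input laws and sample sizes. A particular distribution can be easier. For a general space of finite cotype, our lower bound is proved only for $n\le1/(2\varepsilon)$.

Within this model, the geometry of the features decides how much a confidence histogram can certify. Under cotype 2, a learned score keeps level-wise drift at the scale of the estimation error, up to logarithms. Without finite cotype, the worst-case drift has the same order as the calibration error attainable with no monitor.

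## Appendix A. Proof of the baselines (Proposition 1)

*(1)* At level $s$ put $Z=\eta-\mu_P(s)$ and

$$r=1\pm\tfrac12\big(\operatorname{sgn}Z-\mathbb E_P[\operatorname{sgn}Z\mid S=s]\big).$$

This weight is non-negative, with conditional mean 1 and conditional variance at most $\frac14$. It moves reliability by $\pm\frac12\mathbb E_P[|Z|\mid S=s]$. Choosing the sign of $\mu_P(s)-s$ at each level gives

$$\mathcal E^{\rm lev}_\rho\ge\mathbb E_P|\mu_P(S)-S|+\tfrac12\mathbb E_P|Z|\ge\tfrac12\|S-\eta\|_1 .$$

Since $S$ is itself an estimator of $\eta$, the claim follows.

*(2)* Round an estimator of risk at most $2\varepsilon$ as in Section 4, with $w\equiv\varepsilon$. Then $\mathbb E_\theta\|S-\eta_\theta\|_1\le3\varepsilon$. By Cauchy–Schwarz and $|S-\eta|\le1$, the calibration error under $Q$ is at most $\mathbb E_P[r|S-\eta|]\le\sqrt{(1+\rho)\|S-\eta\|_1}$. Apply Jensen's inequality over the sample.

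*(3)* Choose a unit vector $x$ and $\theta\in\Theta$ with $\langle\theta,x\rangle=1$. Let $P=(1-\varepsilon)\delta_0+\varepsilon\delta_x$. The constant estimate $\frac12$ shows that $R_n(P)\le\varepsilon$. With probability at least $\frac12$ every sampled input is $0$, and on this event the sample has the same law under $\theta$ and $-\theta$.

Let $t=\sqrt{\rho\varepsilon}$ and $Q=(1-t)P+t\delta_x$. Its divergence from $P$ is $t^2(1-\varepsilon)/\varepsilon\le\rho$. The target accuracies under $\pm\theta$ differ by at least $t$, and calibration error is at least $|\mathbb E_Q\eta-\mathbb E_QS|$. For any fixed score the two calibration errors therefore sum to at least $t$. One of the two risks is at least $t/4$. ∎

## Appendix B. Proof of error localisation (Theorem 3)

### B.1 Signed sums lie close to a multiple of the dual ball

**Lemma 1.** Let $V$ satisfy (3), and let $\theta_1,\dots,\theta_m\in V^*$ have $(\sum_i\|\theta_i\|^p)^{1/p}\le\Lambda$. There is a map $F:\{\pm1\}^m\to V^*$ with $\|F(\sigma)\|\le2LK\Lambda$ for all $\sigma$ and

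$$\mathbb E_\sigma\Big|\Big\langle F(\sigma)-\sum_i\sigma_i\theta_i,\ x\Big\rangle\Big|\le L2^{-L}K\Lambda\qquad\text{whenever }\|x\|\le1 .$$

*Proof.* Consider the subspace of $L^1(\{\pm1\}^m;V)$ formed by the functions $\sum_i\sigma_ix_i$. By Hölder's inequality and (3), the functional $\sum_i\sigma_ix_i\mapsto\sum_i\langle\theta_i,x_i\rangle$ has norm at most $K\Lambda$ there. A Hahn–Banach extension is a map $F_0:\{\pm1\}^m\to V^*$ with

$$\max_\sigma\|F_0(\sigma)\|\le K\Lambda,\qquad\mathbb E[\sigma_iF_0(\sigma)]=\theta_i .$$

Expand $F_0=\sum_{A\subseteq[m]}\hat F_0(A)\sigma_A$, where $\sigma_A=\prod_{i\in A}\sigma_i$. For $|t|\le1$,

$$T_tF_0(\sigma):=\sum_At^{|A|}\hat F_0(A)\sigma_A=\mathbb E_{\sigma'}\Big[F_0(\sigma')\prod_i(1+t\sigma_i\sigma_i')\Big]$$

is a convex combination of values of $F_0$. Its norm is thus at most $K\Lambda$.

Bernstein's inequality gives $|u'(0)|\le2L\max_{|t|\le1/2}|u(t)|$ for polynomials $u$ of degree at most $L$. By Hahn–Banach and the Riesz representation theorem, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2L$, with $\int u\,d\nu=u'(0)$ for these polynomials.

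Set $F=\int T_tF_0\,d\nu(t)$. The norm bound follows. The terms of $F$ of degree at most $L$ sum to $\sum_i\sigma_i\theta_i$. Each higher coefficient of $F_0$ is multiplied by a number of modulus at most $2L\cdot2^{-(L+1)}$. Parseval's identity for $\langle F_0,x\rangle$, which is bounded by $K\Lambda$, gives the second bound in $L^2$ and hence in $L^1$. ∎

### B.2 A bound for every prior

Call an estimate with widths a *procedure* if its widths do not use the labels.

**Lemma 2.** Under the assumptions of Theorem 3, for every finitely supported prior $\pi$ on $\Theta$, some procedure has Bayes risk at most $646\,KL^2\varepsilon$.

*Proof.* Code labels as $Y=2C-1$, so that $\mathbb E_\theta[Y\mid X]=\langle\theta,X\rangle$. Since $R_n(P)\le\varepsilon$, there is a non-randomised estimator $\hat f$ with values in $[-1,1]$ and

$$\sup_\theta\mathbb E_\theta\|\hat f-\langle\theta,\cdot\rangle\|_1\le4\varepsilon. \tag{4}$$

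*Step 1 (a random sum).* Put

$$m=\lceil\varepsilon^{-2}\rceil,\qquad H=\Big(\sum_{i\le m}\frac1i\Big)^{1/p},\qquad a=\frac1{4LKH},\qquad c_i=a\,i^{-1/p}.$$

Then $H\le1+\ln m\le4L$, so $1/a\le16KL^2$. Also $(\sum_ic_i^p)^{1/p}=1/(4LK)$. Because $p\le2$ and $K\ge1$, this gives $\sum_ic_i^2\le1/(16L^2)$.

Draw $\theta_1,\dots,\theta_m$ from $\pi$, uniform signs $\sigma$, and inputs $\mathbf X=(X_1,\dots,X_n)$ from $P$, all independently. Define

$$g(x)=\sum_ic_i\sigma_i\langle\theta_i,x\rangle .$$

Apply Lemma 1 to each of the finitely many possible tuples $(c_i\theta_i)_i$, and set $\vartheta=F(\sigma)$. Then $\vartheta$ is independent of $\mathbf X$, and

$$\|\vartheta\|\le\tfrac12,\qquad\mathbb E|g(x)-\langle\vartheta,x\rangle|\le2^{-L}/4\quad\text{for }\|x\|\le1. \tag{5}$$

*Step 2 (labels for the sum).* Given these variables, draw independent $Y_{ij}\in\{\pm1\}$ with means $\langle\theta_i,X_j\rangle$. Let $U_j=\sum_ic_i\sigma_iY_{ij}$. With fresh randomness draw $\tilde Y_j\in\{\pm1\}$ with mean $\operatorname{clip}(U_j)$, where clipping is to $[-1,1]$.

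Condition on $(\theta_i)_i$, $\sigma$ and $\mathbf X$. The $\tilde Y_j$ are then independent, and $W_j=U_j-g(X_j)$ is centred. Hoeffding's inequality gives $\Pr(|W_j|>t)\le2e^{-8L^2t^2}$, so

$$\mathbb E\big(|W_j|-\tfrac12\big)_+\le\int_{1/2}^\infty4t\,e^{-8L^2t^2}\,dt=\frac{e^{-2L^2}}{4L^2}\le2^{-L}/4 .$$

Write $y_j=\langle\vartheta,X_j\rangle\in[-\frac12,\frac12]$. Clipping is 1-Lipschitz, and it changes $y_j+W_j$ by at most $(|W_j|-\frac12)_+$. The conditional mean of $\tilde Y_j$ is therefore within $|g(X_j)-y_j|+2^{-L}/4$ of $y_j$.

Two $\pm1$ variables differ in total variation by half the difference of their means. By (5), $(\tilde Y_j)_j$ can be coupled with genuine labels for the parameter $\vartheta$ so that they disagree with probability at most $n2^{-L}/4$. Let $\hat g$ be the output of $\hat f$ on $(X_j,\tilde Y_j)_j$. The loss in (4) is at most 2, so (4) and (5) give

$$\mathbb E\|\hat g-g\|_1\le4\varepsilon+n2^{-L}/2+2^{-L}/4\le5\varepsilon. \tag{6}$$

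*Step 3 (posterior resampling).* Let $\mathcal G$ consist of $\mathbf X$, $\sigma$, all $Y_{ij}$ and all $\tilde Y_j$. The $\tilde Y_j$ were generated from $\sigma$ and the $Y_{ij}$ alone. Given $\mathcal G$, the $\theta_i$ are therefore independent, and $\theta_i$ has the posterior law based on $(X_j,Y_{ij})_j$.

Draw a conditionally independent copy $\theta_i'$ from each posterior, and form $g'$ from these copies with the same signs. The pairs $(\mathcal G,g)$ and $(\mathcal G,g')$ have the same law, and $\hat g$ is a function of $\mathcal G$. Hence (6) gives $\mathbb E\|g-g'\|_1\le10\varepsilon$.

Put $\Delta_i(x)=\langle\theta_i-\theta_i',x\rangle$. The signs are independent of all the $\Delta_i$, and $\mathbb E_\sigma|\sum_i\sigma_ib_i|\ge\max_i|b_i|$ for real $b_i$. It follows that

$$\mathbb E\int\max_{i\le m}i^{-1/p}|\Delta_i(x)|\,dP(x)\le10\varepsilon/a\le160\,KL^2\varepsilon. \tag{7}$$

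*Step 4 (from the maximum to a moment).* Fix $x$ and condition on $\mathbf X$ only. The $\Delta_i(x)$ are then independent, identically distributed and bounded by 2. Let

$$v=v(x,\mathbf X)=\big(\mathbb E[\,|\Delta_1(x)|^p\mid\mathbf X]\big)^{1/p}.$$

Suppose $v\ge4\varepsilon$, and put $T_i=|2\Delta_i(x)/v|^p$. Then $T_i\le\varepsilon^{-p}\le m$, and $T_i$ has conditional mean $2^p\ge2$. So

$$\sum_{i\le m}\Pr(T_i\ge i\mid\mathbf X)=\mathbb E\big[\lfloor T_1\rfloor\mid\mathbf X\big]\ge1 .$$

By independence, with conditional probability at least $1-e^{-1}>\frac12$ some $i$ has $T_i\ge i$, that is, $i^{-1/p}|\Delta_i(x)|\ge v/2$. In all cases, therefore,

$$v\le4\varepsilon+4\,\mathbb E\big[\max_ii^{-1/p}|\Delta_i(x)|\ \big|\ \mathbf X\big].$$

With (7), this gives $\mathbb E\int v\,dP\le644\,KL^2\varepsilon$.

*Step 5 (the procedure).* The parameter $\theta_1$ and the sample $(X_j,Y_{1j})_j$ form the original Bayesian experiment. Let $\hat\eta$ be the posterior mean of $\eta_{\theta_1}$, and let $w=\max\{\varepsilon,v/2\}\in[\varepsilon,1]$.

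The error $\eta_{\theta_1}(x)-\hat\eta(x)$ is the conditional mean of $\Delta_1(x)/2$ given $\theta_1$ and this sample. Jensen's inequality gives $\mathbb E[|\hat\eta(x)-\eta_{\theta_1}(x)|^p\mid\mathbf X]\le w^p$. The Bayes risk is thus at most

$$\mathbb E\int2w\,dP\le2\varepsilon+644\,KL^2\varepsilon\le646\,KL^2\varepsilon .\qquad∎$$

### B.3 From priors to the worst case

Procedures form a convex set. The loss is convex in $(\hat\eta,w)$, because $|z|^p/w^{p-1}$ is the perspective of $|z|^p$. For a finite $\Theta_0\subset\Theta$, the vectors in $\mathbb R^{\Theta_0}$ that dominate the risk vector of some procedure therefore form a convex, upward closed set.

Suppose this set missed the open orthant where all coordinates are below $647\,KL^2\varepsilon$. A separating hyperplane would have a non-negative normal. Normalising it would give a prior under which every procedure has Bayes risk at least $647\,KL^2\varepsilon$, contradicting Lemma 2. So some procedure has risk below this value on all of $\Theta_0$.

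Since $V$ is separable, $\Theta$ is weak* sequentially compact. By dominated convergence, $\{\eta_\theta:\theta\in\Theta\}$ is compact in $L^1(P)$. If $\|\eta_\theta-\eta_{\theta'}\|_1\le\delta$, the two sample laws are within $n\delta$ in total variation. The loss is at most $2/\varepsilon$, and it changes by at most $2\delta/\varepsilon$ when $\theta$ is replaced by $\theta'$. Every procedure therefore satisfies

$$|\mathbb E_\theta\mathcal L_\theta-\mathbb E_{\theta'}\mathcal L_{\theta'}|\le2(n+1)\delta/\varepsilon. \tag{8}$$

Taking for $\Theta_0$ a finite $\delta$-net that makes the right side at most $\varepsilon$ proves Theorem 3. ∎

**Sources of the ingredients.** Lemma 1 combines the dual form of cotype with the polynomial device behind Pisier's $K$-convexity estimate (Pisier, 1989; see also Méla, 1982). Testing with random sums is the classical route to the Maurey–Nikishin theorem. The weights $i^{-1/p}$ come from series representations of stable variables (Marcus and Pisier, 1984). Steps 2 and 3 are what allow these tools to act on an arbitrary estimator with noisy labels.

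## Appendix C. Proof for Hilbert features (Theorem 4)

*Step 1 (the risk is at most $\frac32\Phi$).* The maximiser exists by compactness. Write $A=A_\Sigma$ and $B=(I+n\Gamma\Sigma)^{-1}$. Then $A=\Sigma B$ and $B=I-n\Gamma A$, so

$$A=B^\top\Sigma B+nA\Gamma A. \tag{9}$$

Differentiating $A=\Sigma(I+n\Gamma\Sigma)^{-1}$ gives $dA=B^\top(d\Sigma)B$. Let $w_0(x)=\sqrt{\varepsilon^2+x^\top Ax}$. For $\|\theta\|\le1$ the matrix $\theta\theta^\top$ is feasible, so the derivative of $\Phi$ in the direction $\theta\theta^\top-\Sigma$ is non-positive:

$$\int\frac{\langle\theta,Bx\rangle^2}{w_0(x)}\,dP\le\int\frac{x^\top B^\top\Sigma Bx}{w_0(x)}\,dP. \tag{10}$$

The statistic $\hat f(x)=\sum_j(2C_j-1)X_j^\top Ax$ has mean $\langle\theta,x\rangle-\langle\theta,Bx\rangle$ and variance at most $n\,x^\top A\Gamma Ax$. By (9) and (10),

$$\mathbb E_\theta\int\frac{(\hat f(x)-\langle\theta,x\rangle)^2}{w_0(x)}\,dP\le\int\frac{x^\top Ax}{w_0(x)}\,dP\le\Phi(\Sigma).$$

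Since $A\preceq\Sigma\preceq I$, we have $w_0\le2$, and so $w_0/2\le w\le w_0$. Also $|\hat\eta-\eta_\theta|\le\frac12|\hat f-\langle\theta,\cdot\rangle|$. Hence $\mathbb E_\theta\mathcal L_\theta\le\frac32\Phi(\Sigma)$.

*Step 2 ($\Phi$ is at most $172\,\varepsilon$).* Let $z\sim N(0,I)$ and $\theta(z)=\Sigma^{1/2}z/8$. Markov's inequality gives $\Pr(\|\theta(z)\|>\frac12)\le\frac1{16}$. Generate a sample $D$ whose $\pm1$ labels have means $\langle\theta(z),X_j\rangle$ clipped to $[-\frac12,\frac12]$. This agrees with (1) when $\|\theta(z)\|\le\frac12$.

Fix $x$ with $v(x)=\sqrt{x^\top Ax}>0$. Put $M=I+n\Sigma^{1/2}\Gamma\Sigma^{1/2}$ and $u=M^{-1}\Sigma^{1/2}x/v(x)$. Then $u^\top Mu=1$ and $\langle\theta(u),x\rangle=v(x)/8$.

The Kullback–Leibler divergence between $\pm1$ variables with means $y,y'\in[-\frac12,\frac12]$ is at most $\frac43(y-y')^2$. By the chain rule, the divergence between the laws of $(z,D)$ and $(z+u,D)$ is at most

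$$\tfrac12\|u\|^2+\tfrac n{48}\,u^\top\Sigma^{1/2}\Gamma\Sigma^{1/2}u\le\tfrac12 .$$

By Pinsker's inequality their total variation distance is at most $\frac12$.

Take any estimator $\tilde f$. The events $|\tilde f(x)-\langle\theta(z),x\rangle|<v(x)/16$ and $|\tilde f(x)-\langle\theta(z+u),x\rangle|<v(x)/16$ are disjoint, and their probabilities differ by at most $\frac12$. The first therefore has probability at most $\frac34$, which gives

$$\mathbb E\Big[|\tilde f(x)-\langle\theta(z),x\rangle|\,\mathbf 1\{\|\theta(z)\|\le\tfrac12\}\Big]\ge\Big(\frac14-\frac1{16}\Big)\frac{v(x)}{16}.$$

Integrating over $x$ yields $2R_n(P)\ge\frac3{256}\int v\,dP$. Thus $\Phi(\Sigma)\le\varepsilon+171R_n(P)\le172\,\varepsilon$, and the risk is at most $258\,\varepsilon$.

*Step 3 (infinite dimension).* Take the finite net of Appendix B.3, and replace each input in the formulas by its orthogonal projection onto the span of the net. Step 2 uses only parameters in this span and is unchanged. Step 1 bounds the risk at these parameters. By (8), passing to all of $\Theta$ costs at most $\varepsilon$. ∎

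## Appendix D. Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Each power of two $h\in[\varepsilon,1]$ contributes $1/h$ midpoints, so there are at most $2/\varepsilon$ values. On a level $\{S=s\}$ the width $h$ is constant. Let $y^p=\mathbb E_P[|\hat\eta-\eta_\theta|^p\mid S=s]$. The triangle inequality and Young's inequality give

$$N(s)\le\frac h2+y\le\frac h2+\frac hq+\frac{y^p}{p\,h^{p-1}}\le h+\frac{y^p}{h^{p-1}} .$$

Average over levels and use $w\le h\le2w$. ∎

*Proof of Theorem 1.* Apply Proposition 2 to the estimate of Theorem 3, or to that of Theorem 4 in the Hilbert case. Then $\bar N=\mathbb E_PN(S)$ satisfies $\mathbb E_\theta\bar N\le\bar\varepsilon$. In the Hilbert case the bound for $p=2$ implies the bound for smaller $p$. Since $|\eta-s|\le1$ and $p\le2$,

$$\mathbb E_P[(\eta-s)^2\mid S=s]\le N(s)^p .$$

For a level-wise budget, Cauchy–Schwarz gives $|\mu_Q(s)-s|\le\sqrt{1+\rho}\,N(s)^{p/2}$. By concavity,

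$$\mathcal E_\rho^{\rm lev}\le\big((1+\rho)\bar N^p\big)^{1/2}.$$

For a pooled budget, fix $\tau>0$. The levels with $N(s)>\tau$ have mass at most $\bar N/\tau$ under $P$, and hence under $Q$. By Cauchy–Schwarz, the other levels contribute at most

$$\mathbb E_P\big[r\,|\eta-S|\,\mathbf 1\{N(S)\le\tau\}\big]\le\sqrt{(1+\rho)\,\tau^{p-1}\bar N}.$$

If $\bar N>0$, the choice $\tau=(\bar N/(1+\rho))^{1/(p+1)}$ gives

$$\mathcal E_\rho^{\rm pool}\le2\big((1+\rho)\bar N^p\big)^{1/(p+1)}.$$

The case $\bar N=0$ is immediate. Both bounds are increasing and concave in $\bar N$, so Jensen's inequality over the sample completes the proof. ∎

## Appendix E. Proof of unavoidable drift (Theorem 2) and of Corollary 1

We use the following theorem of Maurey and Pisier (1976). If $V$ is infinite-dimensional with cotype index $q\in[2,\infty]$, then for every $d$ it contains vectors $e_1,\dots,e_d$ such that $\frac12\|a\|_q\le\|\sum_ia_ie_i\|\le\|a\|_q$ for all $a\in\mathbb R^d$.

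*Step 1 (the source).* Let $k=\lceil128\ln J\rceil$ and $b=k^{-1/q}$. Let $m\ge3$ be an integer and $\lambda\in(0,1]$, to be chosen so that

$$\lambda m^{-1/p}\le\varepsilon. \tag{11}$$

Take $M=1$ if $n\le1/(2\varepsilon)$, and $M=n^2$ otherwise. Choose vectors $e_{liu}\in V$, for $l\le k$, $i\le m$ and $u\le M$, with

$$\tfrac12\|a\|_{q,1}\le\Big\|\sum a_{liu}e_{liu}\Big\|\le\|a\|_{q,1},\qquad\|a\|_{q,1}=\Big\|\Big(\sum_u|a_{liu}|\Big)_{l,i}\Big\|_q. \tag{12}$$

For $M=1$ this is the Maurey–Pisier theorem. In $\ell_q(\ell_1)$ the coordinate vectors work. For $q=\infty$, the norm $\|\cdot\|_{\infty,1}$ embeds isometrically in a finite-dimensional $\ell_\infty$ space through the coordinates $\sum_u\xi_ua_{liu}$, $\xi\in\{\pm1\}^M$, and the theorem applies again.

Let $I_1,\dots,I_k$ be uniform on $[m]$ and $U$ uniform on $[M]$, all independent. Let $P_0$ be the law of $b\sum_le_{l,I_l,U}$, and put $P=(1-\lambda)\delta_0+\lambda P_0$. By (12), the points in the support of $P_0$ are non-zero, lie in the unit ball, and determine $(I_1,\dots,I_k,U)$.

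For $\theta\in\Theta$, (12) and duality show that the numbers $t_{li}=\max_u|\langle\theta,e_{liu}\rangle|$ have $\ell_p$ norm at most one. Hence

$$\mathbb E_P|\langle\theta,X\rangle|\le\frac{\lambda b}m\sum_{l,i}t_{li}\le\frac{\lambda b}m(km)^{1/q}=\lambda m^{-1/p}.$$

By (11), the constant estimate $\frac12$ gives $R_n(P)\le\varepsilon$.

*Step 2 (a hidden subgroup).* Draw $l\in[k]$, $i\in[m]$ and $\xi\in\{\pm1\}^M$ uniformly and independently. By (12), the functional that sends the vector with coefficients $a$ to $\frac12\sum_u\xi_ua_{liu}$ has norm at most one. Extend it to some $\theta\in\Theta$. Then

$$\eta_\theta=\tfrac12+\tfrac b4\,\xi_U\mathbf 1_A,\qquad A=\{X\ne0,\ I_l=i\}.$$

The probability that two sampled inputs both lie in $A$ and share a value of $U$ is at most

$$\frac{n^2(\lambda/m)^2}{2M}\le\frac{(n\varepsilon)^2}{2M}\le\frac14 .$$

Given $(l,i)$ and inputs without such a pair, averaging over $\xi$ makes the labels independent fair coins. So the joint law of $(l,i)$ and the sample is within $\frac14$ in total variation of a law under which they are independent.

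*Step 3 (most levels do not separate the subgroup).* Fix a score $S$ with at most $J$ values. Call a level $s$ of positive $P_0$-mass *balanced* for $(l,i)$ if

$$\frac1{2m}\le P_0(I_l=i\mid S=s)\le\frac3{2m}.$$

Let $W_{li}(S)$ be the total $P_0$-mass of the balanced levels.

The $I_l$ are independent under $P_0$, so their mutual informations with $S$ sum to at most $\ln J$. This is the standard information bound for the index problem. Pinsker's and Jensen's inequalities then give

$$\frac1k\sum_l\sum_sP_0(S=s)\sum_i\Big|P_0(I_l=i\mid S=s)-\frac1m\Big|\le\sqrt{\frac{2\ln J}k}\le\frac18 .$$

Each unbalanced level has deviation above $1/(2m)$, so the average of $1-W_{li}(S)$ over $(l,i)$ is at most $\frac14$. This holds for every fixed score. By Step 2, the score produced by any $J$-level learner satisfies

$$\mathbb E\,W_{li}(S)\ge\tfrac34-\tfrac14=\tfrac12. \tag{13}$$

*Step 4 (the shift).* Let $t\in[0,1]$. On a balanced level $s$, split $A$ according to the sign of $\xi_U$, and let $A'$ be the heavier part. Then $\alpha=P_0(A'\mid S=s)\ge1/(4m)$. Put

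$$r=1+t\,(\mathbf 1_{A'}/\alpha-1)\quad\text{on }\{X\ne0,\ S=s\}.$$

Put $r=1$ at $X=0$ and on all other levels. Then $r\ge0$ and $\mathbb E_P[r\mid S]=1$, while

$$\mathbb E_P[(r-1)^2\mid S]\le4mt^2,\qquad\mathbb E_P(r-1)^2\le4\lambda mt^2 .$$

On $A'$ the propensity is constant and at distance $b/4$ from $\frac12$. Its mean under $P_0(\cdot\mid S=s)$ is within $\frac b4\cdot\frac3{2m}\le\frac b8$ of $\frac12$. Therefore

$$P(S=s)\,|\mu_Q(s)-\mu_P(s)|\ge\lambda P_0(S=s)\,tb/8 .$$

Summing over balanced levels and using (13), the expected drift is at least $b\lambda t/16$. This is an average over $\theta$, so some $\theta$ attains it. Moreover $k\le130\ln J$ and $q\ge2$, so $b\ge(\ln J)^{-1/q}/12$.

*Step 5 (parameters).* For the level-wise family take

$$\lambda=1,\qquad m=\lceil\varepsilon^{-p}\rceil,\qquad t=\sqrt{\rho/(4m)}.$$

Then $m\ge3$, $t\le1$, (11) holds and the budget is met. Since $m\le2\varepsilon^{-p}$, we have $\lambda t\ge\sqrt{\rho\varepsilon^p/8}$.

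For the pooled family take

$$t=1,\qquad m=\big\lceil(\rho/\varepsilon)^{p/(p+1)}\big\rceil,\qquad\lambda=\rho/(4m).$$

Then $m\ge3$, the budget is met, and $\lambda m^{-1/p}\le\varepsilon/4$. Finally,

$$\tfrac18(\rho\varepsilon^p)^{1/(p+1)}\le\lambda\le\tfrac14(\rho\varepsilon^p)^{1/(p+1)}\le1 .$$

This proves Theorem 2 with $c=1/1536$. ∎

**ReLU networks.** For $q=\infty$, use the $\ell_\infty$ embedding of Step 1 directly. Inputs then lie in a cube $[-1,1]^d$, every coordinate has $\mathbb E_P|X^{(j)}|=\lambda/m$, and each hard function $2\eta_\theta-1$ is half of one coordinate.

Consider the class of networks $f(x)=\sum_ha_h\langle v_h,x\rangle_+$ with $\sum_h|a_h|\,\|v_h\|_{\ell_1}\le1$. It contains each $x^{(j)}/2=\frac12(x^{(j)})_+-\frac12(-x^{(j)})_+$, and all its members have $\mathbb E_P|f|\le\lambda/m$. The proof uses only these two facts about the class. The bounds for $q=\infty$ therefore also hold for propensities $\frac12(1+f)$ in this dimension $d$.

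*Proof of Corollary 1.* Proposition 1(2) makes $\frac12$ attainable for all three families, since $2/\varepsilon\le(n/\varepsilon)^2$. If the index $q$ is finite, $V$ has cotype $q'$ for every $q'>q$. Applying Theorem 1 and letting $q'\downarrow q$ gives $\gamma^{\rm lev}\ge p/2$ and $\gamma^{\rm pool}\ge p/(p+1)$.

Conversely, take $\rho=1$ and $n=\lfloor1/(2\varepsilon)\rfloor$, and let $\varepsilon\to0$. For $J\le(n/\varepsilon)^A$, both $L$ and $\ln J$ are $O(\log(1/\varepsilon))$. Theorem 2 and (2) then exclude larger exponents for the two score-preserving families. Proposition 1(3) does the same for the free family. It remains to note that $p/2=q/(2q-2)$ and $p/(p+1)=q/(2q-1)$. ∎
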